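\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\states}{\mathcal{S}}
\newcommand{\cells}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Price of Never Merging: Temporal Abstraction and the Worst-Case Size of a Refined Goal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several Hierarchical Reinforcement Learning (HRL) algorithms learn their goal space by refinement. They partition the state space into boxes, split a box when only some of its states reach a goal in $k$ steps, and never undo a split. Under idealised assumptions this process terminates. Termination does not tell us how large the partition becomes, or how its size depends on the temporal abstraction $k$.

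We study both questions in deterministic environments with $d$ state variables, where the goals can be described by $N$ boxes and are revealed exactly, one per round, backwards from the exit. A task of horizon $H$ then takes $R=\lceil H/k\rceil$ rounds. For fixed $d$ and $R$, we give a rule that ends with at most $N^{\sqrt{dR}+o(1)}$ boxes, and we show that every rule whose cells are boxes needs $\Omega(N^{\sqrt{dR}-2R})$ in the worst case. For fixed $d$ and $d\le R\le N$, we determine the worst case up to a constant factor: it is $\Theta(N(NR)^{(d-1)/2})$. This last lower bound holds for randomised rules with arbitrary convex cells, even when a single tree with $N$ leaves describes all the goals. It is therefore caused by the commitment to earlier splits, and no choice of splitting heuristic avoids it.
\end{abstract}

\section{Introduction}

A goal-conditioned hierarchy \citep{dayan} simplifies a task in two ways. Its high-level agent acts only every $k$ steps, which is a \emph{temporal abstraction}, and it may treat a whole set of states as one goal, which is a \emph{spatial abstraction}. The algorithms GARA \citep{gara} and STAR \citep{star} tie the two together through reachability. They keep a partition of the state space into boxes, and they split a box when its states disagree on whether a target can be reached in $k$ steps. \citet{star} argue that finitely many refinements give a reachability-aware abstraction. They also report that combining the two abstractions lets the method handle tasks that depend on more variables.

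However, a finite partition can be very large. The learner must choose its cuts before it knows which goals will matter later. A cut that separates today's goal also runs through regions that are still unexplained, and every later goal in those regions has to be cut out of the resulting fragments. Thus an environment might have a small abstraction that no sequence of commitments can find. One would also like to know whether a longer low-level horizon protects against this.

In this paper, we bound the worst-case cost of refinement without merging. We take an idealised form of the process, with deterministic dynamics, an optimal low-level policy and exact reachability analysis. The environment has $d$ variables and horizon $H$, and its goals can be described by $N$ boxes. The learner sees one goal per round, so the time scale enters through the number of rounds $R=\lceil H/k\rceil$. Our contributions are the following.
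\begin{enumerate}
\item[(1)] For fixed $d$ and $R$, we give a rule with cost $N^{\sqrt{dR}+o(1)}$, and we show that no rule with box cells has a worst-case exponent below $\sqrt{dR}-2R$. The exponent is thus $(1-o(1))\sqrt{dR}$ when $R=o(d)$ (Section~\ref{sec:few}).
\item[(2)] For fixed $d$ and $d\le R\le N$, we show that the optimal worst-case cost is $\Theta(N(NR)^{(d-1)/2})$. The rule that attains it has no parameters. The lower bound allows randomisation and arbitrary convex cells (Section~\ref{sec:many}).
\item[(3)] We deduce that, on environments described by a tree with $N$ leaves, the worst-case exponent stays bounded as $d$ grows if and only if $H/k$ does. Oblique cuts and pruning do not change this, whereas rebuilding the partition does (Section~\ref{sec:consequences}).
\end{enumerate}

\section{Related Work}

Splitting cells on demand is an old way to discretise a control problem \citep{partigame,munos}, and it is closely related to abstraction refinement in verification \citep{cegar}. \citet{isaza} split clusters until an option connects them reliably. GARA and STAR bring this idea to goal-conditioned HRL and use a learned forward model to decide when to split. Theoretical work on such abstractions mostly bounds the loss in value \citep{abel,cipollone}. \citet{huang} prove that composing skills permits a coarser state abstraction, and \citet{delim} give information-theoretic limits on the size of accurate abstractions. These results concern which abstractions exist. We ask how much larger an abstraction becomes when it has to be built incrementally.

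If all the boxes are known before the first cut, the question belongs to the theory of binary space partitions. For $N$ disjoint boxes, the worst-case size is $\Theta(N)$ in the plane and $\Theta(N^{3/2})$ in three dimensions \citep{py}. \citet{dms} treat higher dimensions. For boxes that tile the space, \citet{hst} prove an upper bound $O(N^{(d+1)/3})$ and a lower bound whose exponent tends to the golden ratio. Our theorems include a static case, $R=1$, but our subject is the dependence on $R$. Dynamic partition trees accept new boxes by deleting and rebuilding parts of the tree \citep{lau}, which is the operation that refinement lacks. We know of no earlier tight bounds for the setting without it.

Our proofs use several existing ideas. The blocks of Theorem~\ref{th:many}(a) are an incremental version of the partition of \citet{oy}, and the weighted cuts of Theorem~\ref{th:few}(a) are similar to those of \citet{chan}. The latter proof also uses the fact that certificates for opposite answers share a variable \citep{bi}, and a squared-norm potential like the one in the analysis of the perceptron \citep{novikoff}. Each round of Theorem~\ref{th:few}(b) uses the tribes function \citep{tribes}, the parity argument of \citet{rv}, and a count of junctions in the manner of \citet{py}.

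\section{Goal Refinement Without Merging}
\label{sec:model}

A \emph{box} is a product of $d$ half-open intervals $[p,q)$. We consider a deterministic environment whose state space $\states\subset\mathbb{R}^d$ is a box, and the task of reaching an exit box $G_0$. Let $V(s)$ be the least number of steps from $s$ to the exit. We assume that the finite values of $V$ have a maximum $H$, the \emph{horizon}.

\subsection{The Goals at Time Scale $k$}

Fix the low-level horizon $k\ge1$ and let $R=\lceil H/k\rceil$. The goals are
\[
G_r:=\{s: (r-1)k<V(s)\le rk\}\quad(1\le r\le R),\qquad G_\infty:=\{s:V(s)=\infty\}.
\]
The goal $G_r$ consists exactly of the states outside $G_0\cup\dots\cup G_{r-1}$ from which $G_{r-1}$ can be reached within $k$ steps. Hence $(G_r,G_{r-1})$ has the pairwise reachability property of \citet{star} under an optimal low-level policy. A high-level agent that requests $G_{r-1}$ whenever it is in $G_r$ reaches the exit, from every solvable state, with the least possible number of requests.

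\begin{definition}[Size of an Environment]
At time scale $k$, the environment has \emph{size at most $N$} if $\states$ is covered by at most $N$ boxes, each contained in one of $G_0,\dots,G_R,G_\infty$. Boxes in the same goal may overlap. It has \emph{tree size at most $N$} if these boxes can be chosen as the leaves of a tree of axis-parallel cuts.
\end{definition}

\subsection{Refinement Rules}

The termination argument of \citet{star} works backwards from the exit, and each step separates the states that reach the most recent goal from the others. Their splitting routine stops on a box when all of its states reach the target or none does. We keep these two features and leave the choice of cuts free.

\begin{definition}[Refinement Rule]
\label{def:rule}
A \emph{refinement rule} starts from $\cells_0=\{\states\}$ and knows $G_0$. In round $r=1,\dots,R$ it is shown $G_r$, and it outputs a finite partition $\cells_r$ of $\states$ into \emph{cells} such that:
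\begin{enumerate}
\item every cell is contained in, or disjoint from, each of $G_0,\dots,G_r$;
\item every cell of $\cells_r$ is contained in a cell of $\cells_{r-1}$.
\end{enumerate}
Its \emph{cost} is $|\cells_R|$. It is a \emph{convex rule} if all cells are convex, a \emph{box rule} if all cells are boxes, and a \emph{splitting rule} if $\cells_r$ is obtained from $\cells_{r-1}$ by successive axis-parallel cuts of single cells.
\end{definition}

A rule may be randomised, may use unlimited computation, and may know $d$, $k$, $N$ and $R$. It has no other information about goals that it has not been shown. If the environment needs fewer rounds than the rule was told, the remaining goals are empty.

Condition 1 applies to all states, and not only to those on one trajectory. The implementation of STAR relaxes it with volume thresholds and a limit on the splitting depth. Our results concern the exact process.

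\section{Theoretical Properties of Refinement}
\label{sec:theory}

Extending every facet of the $N$ boxes to a full hyperplane gives a grid with $O(N^d)$ cells. We now determine how much of this can be saved. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Few Rounds}
\label{sec:few}

\begin{theorem}[Few Rounds]
\label{th:few}
Fix $d,R\ge1$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a deterministic splitting rule, which uses $N$ and $R$, whose cost is at most $C N^{\sqrt{dR}+\epsilon}$ on every environment of size at most $N$ with at most $R$ rounds. Here $C=C(d,R,\epsilon)$.
\item[(b)] Let $a\ge1$ be an integer with $Ra^2-(R-1)a\le d$. For every $k$, every $N\ge N_0(d,R)$ and every randomised box rule, there is an environment of size at most $N$, with $R$ rounds, on which the expected cost is at least $cN^{R(a-1)+1}$. Here $c=c(d,R)>0$.
\end{enumerate}
\end{theorem}

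Treating each round separately would multiply the costs of the rounds. The rule in (a) instead adapts its existing tree to the new goal, at the price of a constant factor, and only then extends it. Consider the vector that counts the cuts in each coordinate along a path of the tree. We show that its \emph{squared} Euclidean norm grows by a bounded amount per round. The length of the path is its $\ell_1$ norm, and so it grows like $\sqrt{dR}$.

In (b), each round forces the learner to shatter some boxes that contain no solved state. The next goal then appears inside one of them. The fragments multiply from round to round, while the descriptions of the goals only add up. The constant $C$ in (a) is large, and we make no claim about the running time of that rule.

\subsection{Many Rounds}
\label{sec:many}

When $R$ reaches $d$, the exponent stops growing and we can give the cost up to a constant factor. Every nonempty goal needs a box of its own, so we may assume $R\le N$.

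\begin{theorem}[Many Rounds]
\label{th:many}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] There is a deterministic splitting rule, which uses neither $N$ nor $R$, whose cost is at most
\[
4dN\bigl(2d\sqrt{NR}\bigr)^{d-1}
\]
on every environment of size at most $N$ with at most $R\le N$ rounds.
\item[(b)] Let $d\le R\le N$ and $N\ge N_0(d)$. For every $k$ and every randomised convex rule, there is an environment of tree size at most $N$, with at most $R$ rounds, on which the expected cost is at least
\[
c_d\,N(NR)^{(d-1)/2},\qquad c_d>0.
\]
\end{enumerate}
\end{theorem}

The rule in (a) looks at the corners of the goals. It spends a few cuts across the whole space so that it can treat the remaining corners locally. A round with $\nu$ new corners then adds $O(\sqrt\nu)$ pieces per coordinate.

In (b), the goals are small squares arranged on lattices in a coordinate plane. Any convex partition that isolates them is crossed many times by a typical horizontal or vertical line. The later goals appear in a thin slab around one such line. Inside the slab, the thin coordinate can be used again, so each repetition of the argument consumes only one new coordinate.

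The two theorems together describe all time scales. Let $\alpha(d,R)$ be the infimum of the exponents $\alpha$ for which some box rule has expected cost $O(N^\alpha)$ on all environments of size at most $N$ with at most $R$ rounds. Define $\alpha_{\rm tree}(d,R)$ in the same way for tree size.

\begin{corollary}[Space--Time Law]
\label{cor:law}
If $R\ge d\ge 2$, then $\alpha(d,R)=\alpha_{\rm tree}(d,R)=(d+1)/2$. If $R\le d$ and $d\ge2$, then
\[
\max\Bigl\{\sqrt{dR}-2R,\ \tfrac15\sqrt{dR}\Bigr\}\le\alpha(d,R)\le\sqrt{dR},
\qquad
\frac{R+1}{2}\le\alpha_{\rm tree}(d,R)\le R .
\]
\end{corollary}

\section{Consequences for Goal Representation}
\label{sec:consequences}

We use these bounds to answer three questions about the design of a refinement algorithm. All the answers concern the worst case in the model of Section~\ref{sec:model}, and we report no experiments.

\paragraph{What does temporal abstraction buy?}
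While $H/k$ is at least $d$, doubling $k$ divides the bound of Theorem~\ref{th:many} by about $2^{(d-1)/2}$. Once $H/k$ is below $d$, a larger $k$ reduces the exponent itself. For environments with a small tree, Corollary~\ref{cor:law} shows that an exponent independent of $d$ is possible exactly when $H/k$ is bounded. This gives one reason to extend the reach of the lower levels of the hierarchy, which is the purpose of the middle agent in STAR.

\paragraph{Can better cuts remove the cost?}
They cannot beat Theorem~\ref{th:many}(b), which covers oblique cuts, polyhedra and zonotopes. The experiments of \citet{star} use abstractions over $2$, $3$ and $5$ variables. In these dimensions, and for $R\ge d$, the optimal worst-case costs are of order $N^{3/2}R^{1/2}$, $N^2R$ and $N^3R^2$.

Pruning does not help either. Suppose that a learner may collapse any subtree whose region already satisfies Condition 1. A node that violates the condition violates it in all later rounds, so it is never collapsed. The highest nodes that satisfy the condition therefore form partitions that only get finer, and the lower bounds apply to them.

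\paragraph{What does remove it?}
On the environments of Theorem~\ref{th:many}(b), a learner that may discard its partition in each round never needs more than $N$ cells. The factor $(NR)^{(d-1)/2}$ is thus the price of Condition 2. Storing each goal as a separate list of boxes, with no shared partition, also escapes the lower bounds.

\section{Conclusion}

We have bounded the size of a goal space learned by exact reachability-aware refinement in deterministic environments. For $N$ boxes, $d$ variables and $R=\lceil H/k\rceil$ rounds, the worst-case exponent is asymptotic to $\sqrt{dR}$ when $R$ is small compared with $d$. For $d\le R\le N$ the worst-case cost is of order $N(NR)^{(d-1)/2}$. When $R$ is a small constant fraction of $d$, we know the exponent only up to a constant factor. Other open questions are the cost of refinement that may mislabel a small volume of states, and the amount of merging needed to stay close to the best partition.

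\appendix
\section{Proofs of Theorems}
\label{app:proofs}

We write $B_i$ for the $i$-th interval of a box $B$. A number $\theta$ is \emph{interior} to $[p,q)$ if $p<\theta<q$. The \emph{density} of a set $A$ in a box $X$ is $\vol(A\cap X)/\vol(X)$.

In both upper bounds, each $\cells_r$ is the set of leaves of a tree of axis-parallel cuts and refines $\cells_{r-1}$. Restricting this tree to each old cell shows that the rule is a splitting rule.

\subsection{From Marked Sets to Environments}

\begin{lemma}
\label{lem:env}
Let $M_1,\dots,M_R\subseteq[0,1)^d$ be pairwise disjoint finite unions of boxes, and let $k\ge1$. There is an environment on $\states=[-R-1,1)\times[0,1)^{d-1}$ with
\[
G_0=\{x_1<-R\},\qquad G_r=M_r\cup\{r-1-R\le x_1<r-R\}\quad(1\le r\le R).
\]
\end{lemma}

\begin{proof}
There is one action, and it changes only $x_1$. If $-R\le x_1<0$, it subtracts $1/k$, so that $V(x)=\lfloor k(x_1+R)\rfloor+1$. If $x\in M_r$, it sets $x_1$ to $r-1-R-1/k$, so that $V(x)=(r-1)k+1$. All other states stay where they are.
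\end{proof}

We say that the points of $M_r$ are \emph{marked in round $r$}. The region $x_1<0$ takes $R+1$ boxes and reveals nothing about later marks.

Each lower bound draws the marks from a finitely supported distribution that does not depend on the rule. It suffices to bound the expected cost of a deterministic rule. For a randomised rule we then average over its random choices and select the worst environment in the support.

A lower bound in dimension $d_0<d$ also holds in dimension $d$. Indeed, we can extend the goals as cylinders and intersect the cells with a fixed slice of dimension $d_0$.

\subsection{Proof of Theorem \ref{th:few}(a)}

The rule ignores $G_0$ and intersects its output with a fixed tree partition of $\states$ into $G_0$ and at most $2d$ other boxes. This costs a factor $2d+1$. Fix an integer $\Delta>2d$ and put
\[
D=\sqrt{dR}\,\frac{\Delta(\Delta+1)}2+dR\Delta,\qquad
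m=\frac{\Delta^2}2-d\Delta,\qquad
\mu=\bigl\lfloor(2^DN)^{1/m}\bigr\rfloor+1 .
\]
The rule maintains a tree whose root is $\states$. Each internal node names one coordinate and cuts its box into one or more slabs in that coordinate. For a node, let $y\in\mathbb{Z}_{\ge0}^d$ count how many of its proper ancestors name each coordinate. Its depth is $\|y\|_1$.

\paragraph{Balanced cuts.}
In round $r$, the rule chooses a cover of $\states$ by at most $N$ boxes, each contained in $G_r$ (\emph{red}) or disjoint from it (\emph{blue}). Such a cover exists by assumption.

Let $B$ be a box of the cover that meets a node $Q$. We call $B$ \emph{active} in coordinate $i$ if $B_i\not\supseteq Q_i$. Equivalently, $B_i$ has an endpoint interior to $Q_i$. Let $T_B$ be the set of active coordinates, which can only shrink along a path. A red box and a blue box are disjoint in some coordinate. If both meet $Q$, then both are active in that coordinate, so
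\begin{equation}
\label{eq:cross}
T_B\cap T_{B'}\ne\emptyset\qquad\text{for every red $B$ and blue $B'$ that meet $Q$.}
\end{equation}
Let $h_B$ be the number of steps on the path from the root to $Q$ after which $B$ is active in the coordinate just cut. Then
\begin{equation}
\label{eq:hy}
h_B\ge\langle y,\ind_{T_B}\rangle .
\end{equation}
Put $\Phi(Q)=\sum_B\mu^{h_B}$, where the sum is over the boxes that meet $Q$.

To \emph{balance} $Q$ in coordinate $i$, give weight $\mu^{h_B}$ to each endpoint of $B_i$ interior to $Q_i$, for each such $B$. The total weight is at most $2\Phi(Q)$. Scan $Q_i$ from left to right, and cut at a point as soon as the weight since the last cut, including this point, exceeds $\Phi(Q)/\mu$. This makes at most $2\mu-1$ cuts. In each slab, the boxes still active in $i$ had total weight at most $\Phi(Q)/\mu$. Their weights are multiplied by $\mu$ and the others are unchanged, so each slab has $\Phi\le2\Phi(Q)$. This remains true if further cuts are made in the same coordinate. Hence, in a tree whose internal nodes are all balanced,
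\begin{equation}
\label{eq:phi}
\mu^{h_B}\le\Phi(Q)\le2^{\|y\|_1}N .\end{equation}

\paragraph{Step 1 of a round: adapting the old tree.}
We build a new tree from the root down. Each new node $Q$ is contained in an associated old node $v$, and the roots are associated with each other. If $v$ is a leaf, so is $Q$. Otherwise $Q$ names the same coordinate as $v$. It is cut at the cut points of $v$ and at its own balancing points for the current cover. Each resulting slab lies in one child of $v$ and is associated with that child.

The new tree is balanced. Each new leaf lies in an old leaf with the same vector $y$, so no cells have been merged. Each node has gained at most $2\mu-1$ cut points.

\paragraph{Step 2 of a round: extending the leaves.}
Give each box the score $g_B=h_B+\Delta(d-|T_B|)$, which cannot decrease along a path. A \emph{pair} at a node consists of a red box and a blue box that both meet it. The score of a pair is the sum of their scores. We run phases $n=0,\dots,\Delta-1$ and maintain that, before phase $n$, every pair at every leaf has score at least $n\Delta$.

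Consider a leaf in phase $n$. Call a pair \emph{low} if its score is less than $(n+1)\Delta$. If there is no low pair, we do nothing. Otherwise let $z$ be the point of least Euclidean norm in the convex hull of the vectors $\ind_{T_B}+\ind_{T_{B'}}$ over all low pairs. We can write $z=u+u'$, where $u$ is a convex combination of red indicator vectors and $u'$ of blue ones. By \eqref{eq:cross}, $\langle u,u'\rangle\ge1$, and so
\[
\|z\|^2\ge4\langle u,u'\rangle\ge4 .
\]
Put $\xi=\Delta z/\|z\|^2$. Below the leaf we add, for each $i$, $\lceil \xi_i\rceil$ levels of balanced nodes that name coordinate $i$. Note that $\xi_i\le\Delta/2$, so $\lceil \xi_i\rceil\le\Delta$.

Suppose that $B$ meets one of the new leaves and was active in $i$ before the phase. If it is still active in $i$, these levels have added $\lceil \xi_i\rceil$ to $h_B$. If it is not, the loss of $i$ from $T_B$ has added $\Delta$ to $g_B$. A surviving low pair therefore gains at least $\langle \xi,\ind_{T_B}+\ind_{T_{B'}}\rangle$, where the active sets are those before the phase. This is at least $\Delta$, because the point of least norm satisfies $\langle z,w\rangle\ge\|z\|^2$ for all $w$ in the hull. The invariant follows.

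\paragraph{The depth is at most $D$.}
Let $y^*$ be the sum of the vectors $\xi$ used on the way to a leaf, in all rounds so far. In Step 1, a new leaf inherits $y^*$ from its associated leaf. There are at most $R\Delta$ phases in total, so $y^*_i\le y_i\le y^*_i+R\Delta$ for every $i$. In phase $n$, the definition of a low pair and \eqref{eq:hy} give
\[
\langle y^*,z\rangle\le\langle y,z\rangle\le(n+1)\Delta .
\]
Consequently
\[
\|y^*+\xi\|^2-\|y^*\|^2\le\frac{2(n+1)\Delta^2+\Delta^2}{\|z\|^2}\le\frac{(2n+3)\Delta^2}{4}.
\]
Since $\sum_{n<\Delta}(2n+3)\le(\Delta+1)^2$, at all times $\|y^*\|^2\le R\Delta^2(\Delta+1)^2/4$. It follows that $\|y\|_1\le\sqrt d\,\|y^*\|+dR\Delta\le D$.

\paragraph{Conclusion.}
Suppose that a pair remains at some leaf after the last phase of a round. Its score is at least $\Delta^2$, so one of its boxes has $h_B\ge\Delta^2/2-d\Delta=m$. Then \eqref{eq:phi} gives $\mu^m\le2^DN$, contrary to the choice of $\mu$. Every leaf therefore meets boxes of only one colour, so it is contained in $G_r$ or disjoint from it. It inherits the same property for $G_1,\dots,G_{r-1}$.

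Each node has at most $R(2\mu-1)+1\le2R\mu$ children. The final number of leaves is at most
\[
(2R\mu)^D\le(4R)^D\,2^{D^2/m}\,N^{D/m}.
\]
As $\Delta\to\infty$ we have $D/m\to\sqrt{dR}$. We choose $\Delta=\Delta(d,R,\epsilon)$ so that $D/m\le\sqrt{dR}+\epsilon$. \qed

\subsection{Proof of Theorem \ref{th:few}(b)}

Put $n=a^2$. We may assume that $d=Ra^2-(R-1)a=n+(R-1)(n-a)$. Let $t$ be a positive integer.

\paragraph{Construction.}
We build nested boxes $Q_1=[0,1)^d\supseteq\dots\supseteq Q_R$. Round $r$ has $n$ \emph{working} coordinates, arranged in an $a\times a$ array. In round 1 they are the first $n$ coordinates. In a later round they are $a$ coordinates carried over from the previous round and $n-a$ coordinates not used before.

Divide the range in $Q_r$ of each working coordinate $i$ into $2t$ equal intervals, numbered from $0$. Draw independent fair bits $\phi_i$. The $i$-th \emph{bit} of $x\in Q_r$ is $\phi_i$ plus the number of the interval containing $x_i$, modulo 2. Call $x$ \emph{free} if its bits are all 1 in some row of the array. Round $r$ marks the points of $Q_r$ that are not free.

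The free points are the union of $at^a$ \emph{row boxes}. Each is obtained by choosing a row and, for each coordinate in it, an interval with bit 1. If $r<R$, let $Q_{r+1}$ be a uniformly random row box. The coordinates of its row are carried over. The other working coordinates become \emph{spent}, and their ranges never change again. The marked sets are disjoint, because $Q_{r+1}$ contains only free points.

\paragraph{Size.}
A marked point has a bit 0 in every row, so $M_r$ is a union of $(at)^a$ boxes. The points that are never marked are the free points of each $Q_r$ that lie outside $Q_{r+1}$, with $Q_{R+1}=\emptyset$. The difference of two boxes is a union of at most $2d$ boxes. Hence the environment of Lemma~\ref{lem:env} has size at most $C't^a$ for some $C'=C'(d,R)$. We take the largest $t$ with $C't^a\le N$.

\paragraph{Pinned points.}
In each working coordinate, pair interval $2j$ with interval $2j+1$. Let $x^{(i)}$ be the point obtained by translating $x_i$ into the paired interval. For a spent coordinate we keep the pairing of the round in which it was spent. Say that $x$ is \emph{pinned in $i$} if its cell does not contain $x^{(i)}$. Refinement preserves this property.

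Let $A_r$ be the set of points of $Q_r$ that are pinned in all previously spent coordinates before round $r$. Thus $A_1=Q_1$. Let $A'_r$ be the set of free points of $Q_r$ that, after round $r$, are pinned in those coordinates and in all $n$ working coordinates. We claim that, given $Q_r$ and the earlier rounds,
\begin{equation}
\label{eq:pin}
\E_\phi\,\vol(A'_r)\ge4^{-n}\vol(A_r).
\end{equation}

Fix $x\in A_r$ and let $K$ be its cell before the round. Let $Z$ be the set of $2^n$ points obtained from $x$ by applying the translations in any subset of the working coordinates. Since $K$ is a box, $K\cap Z$ is a subcube of $Z$. It does not depend on $\phi$.

The number of free bit patterns is $2^{a^2}-(2^a-1)^a$, which is odd. The translates of a subcube partition $\{0,1\}^n$, so one of them contains an odd number of free patterns. Hence, with probability at least $2^{-n}$ over $\phi$, the set $K\cap Z$ contains an odd number of free points.

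Suppose that this happens. The new cells inside $K$ partition these free points into subcubes of $Z$. Each subcube has a power of two as its cardinality, so one of them is a single point $x'$. This point is pinned in every working coordinate. It agrees with $x$ in the spent coordinates and its cell lies in the box $K$, so it is pinned in those too. Thus $x'\in A'_r$.

The points $x\in A_r$ for which this happens have expected volume at least $2^{-n}\vol(A_r)$. They are covered by the images of $A'_r$ under $2^n$ volume-preserving maps. This proves \eqref{eq:pin}.

\paragraph{Counting cells.}
The set $A'_r$ is fixed before $Q_{r+1}$ is drawn, and the row boxes cover it. Each row box has density $(2t)^{-a}$ in $Q_r$. The expected density of $A'_r$ in $Q_{r+1}$ is therefore at least $(2t)^a/(at^a)\ge1$ times its density in $Q_r$. Also $A'_r\cap Q_{r+1}\subseteq A_{r+1}$. By induction, $A'_R$ has expected density at least $4^{-nR}$ in $Q_R$.

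A point of $A'_R$ is pinned in all $d$ coordinates. In each coordinate, it is within a fraction $1/(2t)$ of the range of $Q_R$ from one of the two ends of its cell. So the part of $A'_R$ in any one cell has density at most $t^{-d}$. The expected number of cells is at least $4^{-nR}t^d\ge cN^{d/a}$, and $d/a=R(a-1)+1$. \qed

\subsection{Proof of Theorem \ref{th:many}(a)}

Give each state $s$ the \emph{colour} $c_r(s)=(\ind_{G_0}(s),\dots,\ind_{G_r}(s))$. Take a finite product grid on whose boxes, called \emph{tiles}, $c_r$ is constant. For $i<j$, a \emph{square} at $(i,\theta,j,\eta)$ consists of four tiles around the thresholds $x_i=\theta$ and $x_j=\eta$ that agree in all other coordinates. We call $(i,\theta,j,\eta)$ a \emph{corner} of $c_r$ if, in some such square, one tile differs in colour from both of its neighbours. This does not depend on the grid. A corner of $c_r$ is also a corner of $c_{r+1}$.

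\begin{lemma}
\label{lem:count}
For each pair $i<j$, the colouring $c_r$ has at most $4N$ corners. In each coordinate, it changes across at most $2N$ thresholds.
\end{lemma}

\begin{proof}
Use a grid that contains all facets of the $N$ covering boxes. These boxes are monochromatic. At a corner, a covering box that contains the exceptional tile contains neither of its neighbours. So $\theta$ is one of its endpoints in coordinate $i$, and $\eta$ is one in coordinate $j$. In the same way, a threshold across which the colour changes is an endpoint of a covering box.
\end{proof}

\begin{lemma}
\label{lem:slab}
Let $Q\subseteq\states$ be a box. Suppose that no corner $(i,\theta,j,\eta)$ of $c_r$ has $\theta$ interior to $Q_i$ and $\eta$ interior to $Q_j$. Then on $Q$ the colouring $c_r$ depends on at most one coordinate.
\end{lemma}

\begin{proof}
Restrict the grid to $Q$. Suppose that two tiles adjacent across $x_i=\theta$ have different colours. In any square containing both, each of them must have the same colour as its other neighbour. Moving the pair one step at a time in the other coordinates, we see that the two layers of tiles next to $x_i=\theta$ are monochromatic, with different colours. A change of colour in a second coordinate would likewise extend across all of $Q$. It would then occur inside one of these layers, which is impossible.
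\end{proof}

\paragraph{The rule.}
For each coordinate the rule keeps a growing set of \emph{global cuts}. It also keeps a growing set of \emph{walls}. In round $r$ it treats each pair $i<j$ that has $\nu>0$ new corners as follows.
\begin{enumerate}
\item Sort the values $\theta$ of these corners, with multiplicity. Add every $\lceil\sqrt\nu\,\rceil$-th value to the global cuts of coordinate $i$.
\item For each of these corners $(i,\theta,j,\eta)$ with $\theta$ interior to an interval $I$ of the current partition by global cuts, add the wall $(i,I,j,\eta)$.
\end{enumerate}
This adds at most $\sqrt\nu$ global cuts, and at most $\lceil\sqrt\nu\,\rceil-1\le\sqrt\nu$ walls for each interval $I$.

The rule then forms \emph{blocks} by cutting coordinates $1,\dots,d$ in order. Let $Q$ be a box obtained after cutting the first $j-1$ coordinates. It is cut in coordinate $j$ at all global cuts of that coordinate, and at $\eta$ for every wall $(i,I,j,\eta)$ with $Q_i\subseteq I$.

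Consider a corner $(i,\theta,j,\eta)$ and a block $Q$ with $\theta$ interior to $Q_i$. Then $\theta$ is not a global cut. So a wall $(i,I,j,\eta)$ was created when the corner appeared, and $Q_i\subseteq I$. Therefore $\eta$ is not interior to $Q_j$. By Lemma~\ref{lem:slab}, the colour on each block depends on at most one coordinate. We obtain $\cells_r$ by cutting each block at the thresholds where its colour changes. Condition 1 holds.

\paragraph{No cells are merged.}
Global cuts and walls are never removed, and a wall that applies to a box applies to its sub-boxes. Induction on the coordinate shows that every new block lies in an old block. Suppose that the old block was cut at $x_i=\theta$ because of a change of colour. This change extends across the whole old block, and colours are never identified later. So any new block inside it that has $\theta$ in its interior is also cut at $\theta$. Condition 2 follows.

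\paragraph{Counting cells.}
Fix a pair $i<j$ and let $\nu_r$ be its number of new corners in round $r$. Lemma~\ref{lem:count} and the Cauchy--Schwarz inequality give
\[
\sum_r\sqrt{\nu_r}\le\Bigl(R\sum_r\nu_r\Bigr)^{1/2}\le2\sqrt{NR}.
\]
Coordinate $j$ receives global cuts from the pairs $(j,j')$ and walls from the pairs $(i,j)$, which makes $d-1$ pairs in all. For a given box, pair and round, the walls that apply all have the same interval $I$. Each step in the formation of the blocks therefore produces at most
\[
1+2(d-1)\sqrt{NR}\le b:=2d\sqrt{NR}
\]
pieces. There are at most $b^d$ blocks, and a given threshold is interior to at most $b^{d-1}$ of them. By Lemma~\ref{lem:count}, the cost is at most $b^d+2dNb^{d-1}$. Since $R\le N$ we have $b\le2dN$, which gives the stated bound. \qed

\subsection{Proof of Theorem \ref{th:many}(b)}

Given $\sigma>0$ and $e\in\{1,2\}$, call a planar set \emph{$e$-narrow} if no two of its points differ by at least $3\sigma$ in coordinate $e$ and by at most $\sigma$ in the other coordinate.

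\begin{lemma}
\label{lem:narrow}
A convex set $P\subseteq\mathbb{R}^2$ that contains no point of $\sigma\mathbb{Z}^2$ is $1$-narrow or $2$-narrow.
\end{lemma}

\begin{proof}
Otherwise $P$ contains segments with difference vectors $u=(3\sigma,\beta)$ and $u'=(\beta',3\sigma)$, where $|\beta|,|\beta'|\le\sigma$. By convexity it contains their Minkowski average, which is a translate of
\[
\bigl\{\tfrac14(\lambda u+\lambda'u'):|\lambda|,|\lambda'|\le1\bigr\}.
\]
We have $\|\lambda u+\lambda'u'\|_\infty\ge2\sigma\max(|\lambda|,|\lambda'|)$ for all $\lambda,\lambda'$. So this parallelogram contains a closed axis-parallel square of side $\sigma$, and hence a lattice point.
\end{proof}

Let $L\ge1$ be an integer and let $t\ge t_0:=2^{d+5}$ be a power of two. Put
\[
\sigma_\ell=2^{-\ell}/t\quad(0\le\ell<L),\qquad\delta=2^{-L}/t,\qquad\rho=\delta/t,\qquad n=dLt^2 .
\]

\paragraph{Construction.}
There are $d-1$ stages of $L$ rounds each, followed by a final round, so the number of rounds is $R_0=(d-1)L+1$. We build nested boxes $Q_1=[0,1)^d\supseteq\dots\supseteq Q_d$. Stage $j$ has two working coordinates. One is coordinate $j+1$, and the other is the \emph{carried} coordinate, initially coordinate 1. Rescale their ranges in $Q_j$ to $[0,1)$, and let $\pi:Q_j\to[0,1)^2$ be the resulting projection.

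In each stage, draw independently a uniform point $z\in[0,1)^2$ and a uniform $e\in\{1,2\}$. Let $D_\ell$ be the dyadic square of side $2^{-\ell}$ that contains $z$. The stage has one round for each $\ell=0,\dots,L-1$. That round marks the boxes
\[
\pi^{-1}\bigl(p+[0,\rho)^2\bigr),\qquad p\in D_\ell\cap\sigma_\ell\mathbb{Z}^2,
\]
that are not yet marked. There are at most $t^2$ of them.

At the end of the stage, working coordinate $e$ becomes \emph{spent} and the other one is carried. We obtain $Q_{j+1}$ by restricting the latter to the interval of the $\rho$-grid that contains the corresponding coordinate of $z$. If this interval starts at a multiple of $\delta$, the construction \emph{aborts} and nothing further is marked. Otherwise $Q_{j+1}$ contains no marked point.

In the final round, divide $Q_d$ into $2n$ equal slabs along the carried coordinate and mark every second slab. The marks depend on only finitely many binary digits of the points $z$, so their distribution has finite support.

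\paragraph{Tree size.}
Knowing all the marks, we cut $Q_{j+1}$ out of $Q_j$ with two cuts. On each side of it, we cut the first working coordinate at both ends of every mark on that side. In each resulting column, we cut the second working coordinate at both ends of every mark in the column. This takes at most $4Lt^2+2$ cuts per stage. If the stage aborts, we omit the first two cuts and treat all of $Q_j$ in this way. Including the final round and the region $x_1<0$, the number of leaves is at most
\[
R_0+1+(d-1)(4Lt^2+2)+2n\le8dLt^2 .
\]

\paragraph{Where we count cells.}
In stage $j$, let $J_{j,\ell}$ be the half of the side of $D_\ell$ in coordinate $e$ that does not contain $z_e$. For different $\ell$ these intervals are disjoint. Fix levels $(\ell_1,\dots,\ell_{d-1})\in\{0,\dots,L-1\}^{d-1}$. Let $X_j$ be the sub-box of $Q_j$ in which, for each $i<j$, the coordinate spent in stage $i$ is restricted to $J_{i,\ell_i}$. Different level vectors give disjoint boxes $X_d$.

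We define sets $A_j\subseteq X_j$, determined by the first $j-1$ stages, starting from $A_1=X_1$. Consider stage $j$, and write $\ell=\ell_j$ and $\sigma=\sigma_\ell$. Call $x\in X_j$ \emph{regular} if both coordinates $w$ of $\pi(x)$ satisfy
\[
w\bmod\delta\ge\rho\qquad\text{and}\qquad\operatorname{dist}\bigl(w,2^{-\ell-1}\mathbb{Z}\bigr)>3\sigma .
\]
The points that are not regular have density at most $2(1/t+12/t)=26/t$ in $X_j$.

Let $x\in A_j$ be regular with $\pi(x)\in D_\ell$, and let $K$ be its cell after round $\ell$ of the stage. The point $x$ is unmarked, so $K$ contains no point marked so far. The convex set $\pi(K\cap Q_j)\cap D_\ell$ therefore avoids $\sigma\mathbb{Z}^2$. For $f\in\{1,2\}$, let $A^f$ be the set of such points $x$ for which this convex set is $f$-narrow. By Lemma~\ref{lem:narrow}, each such $x$ is in $A^1\cup A^2$. Define
\[
A_{j+1}=A^e\cap X_{j+1}.
\]
If the stage aborts, then $X_{j+1}$ contains no regular point, so $A_{j+1}$ and all later sets are empty.

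\paragraph{These sets have constant density.}
Let $p_j$ be the density of $A_j$ in $X_j$. Condition on the earlier stages and on $D_\ell$. This fixes everything that the rule has seen up to round $\ell$, and so it fixes $A^1$ and $A^2$. The coordinate $e$ is still uniform, and $z$ is uniform in $D_\ell$. For either value of $e$, the box $X_{j+1}$ is uniformly distributed over a partition of $X_j\cap\pi^{-1}(D_\ell)$ into congruent boxes. The conditional mean of $p_{j+1}$ is thus the average of the densities of $A^1$ and $A^2$ in $X_j\cap\pi^{-1}(D_\ell)$. Averaging over $D_\ell$ gives
\[
\E\,p_{j+1}\ge\tfrac12\bigl(\E\,p_j-26/t\bigr).
\]
Since $p_1=1$ and $t\ge2^{d+5}$, we obtain $\E\,p_d\ge2^{-(d-1)}-26/t\ge2^{-d}$.

\paragraph{Their cells are small.}
Let $x\in A_{j+1}$, with $K$ as above. We claim that every $x'\in K\cap Q_{j+1}$ satisfies $|\pi(x')_e-\pi(x)_e|<3\sigma$. Otherwise the segment from $x$ to $x'$ contains a point at which this difference is exactly $3\sigma$. The projection of that point lies in $D_\ell$, by regularity. Its other coordinate differs from that of $\pi(x)$ by less than $\rho\le\sigma$. This contradicts $e$-narrowness.

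So, in the coordinate spent in stage $j$, the set $K\cap Q_{j+1}$ lies in an interval of length $6\sigma$. By regularity this interval is inside $J_{j,\ell}$, and it occupies a fraction $12/t$ of it.

Now let $K^*$ be the final cell of a point of $A_d$. It is contained in all the earlier cells of that point. By convexity, $K^*\cap Q_d$ also lies in one of the $2n$ final slabs. Hence $K^*\cap Q_d$ is contained in $X_d$ and has density at most $(12/t)^{d-1}/(2n)$ there. At least $2n(t/12)^{d-1}p_d$ such cells are needed to cover $A_d$. No cell is counted for two level vectors, because the boxes $X_d$ are disjoint. Summing over the $L^{d-1}$ level vectors,
\begin{equation}
\label{eq:final}
\E\,|\cells_{R_0}|\ge n\,(Lt/24)^{d-1}.
\end{equation}

\paragraph{Choice of parameters.}
Let $N\ge N_0(d):=8dt_0^2$ and $d\le R\le N$. Take
\[
L=\min\Bigl\{\Bigl\lfloor\frac{R-1}{d-1}\Bigr\rfloor,\Bigl\lfloor\frac N{8dt_0^2}\Bigr\rfloor\Bigr\}.
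\]
Then $L\ge1$, $L\ge R/(16dt_0^2)$ and $R_0\le R$. Let $t$ be the largest power of two with $8dLt^2\le N$. Then $t\ge t_0$, the tree size is at most $N$, and $Lt^2>N/(32d)$. So $n>N/32$ and $Lt>\sqrt{LN/(32d)}$. Substituting in \eqref{eq:final} gives $c_dN(NR)^{(d-1)/2}$. \qed

\subsection{Proof of Corollary \ref{cor:law}}

We have $\alpha_{\rm tree}\le\alpha$, so the case $R\ge d$ follows from Theorem~\ref{th:many}.

Let $R\le d$. Theorem~\ref{th:few}(a) gives $\alpha\le\sqrt{dR}$. If the tree size is at most $N$, then in each round some tree with at most $N$ leaves satisfies Condition 1. Cutting every cell by such a tree costs a factor $N$ per round, so $\alpha_{\rm tree}\le R$.

For $R\ge2$, Theorem~\ref{th:many}(b) in dimension $R$ gives $\alpha_{\rm tree}\ge(R+1)/2$. For $R=1$, marking alternate parallel slabs gives the same bound.

Finally, let $a$ be the largest integer allowed in Theorem~\ref{th:few}(b), and note that $a=1$ is always allowed. Then $R(a+1)^2>d$, so
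\[
\alpha\ge R(a-1)+1>\sqrt{dR}-2R .
\]
Together with $\alpha\ge R/2$, this gives $\alpha\ge\frac15(\sqrt{dR}-2R)+\frac45\cdot\frac R2=\frac15\sqrt{dR}$. \qed

\end{document}
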